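# Exact separation rates for testing monotonicity of a conditional quantile curve, and the gain from independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a departure from monotonicity of a conditional quantile curve can be detected when the errors may depend on the covariate. A test is constructed that keeps its level for every sample size and every i.i.d. law with an increasing quantile curve. Its power is studied for $\beta$-Hölder curves on $[0,1]$, a design density bounded above and below, and conditional densities that are only bounded below near the quantile.

In the Kolmogorov–Smirnov type distance between the curve and its increasing rearrangement, the minimax separation rate is $(n\log^3n)^{-\beta/(2\beta+1)}$ for every $\beta>0$. In $L_p$, $1\le p<\infty$, the rate is the same for $\beta<1$. It is $(n\log n)^{-\beta/(2\beta+1)}$ if $\beta\ge1$ and $(\beta-2)(p-2)<5$. The test attains all these rates without knowledge of $\beta$ or $p$.

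Independence of errors and covariates improves the first rate by a power of $n$, to at most $n^{-2\beta/(4\beta+1)}$. This holds in the location model with no further condition on the errors, and in the location-scale model with a Lipschitz scale function and a smooth error density.

## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) describe the effect of a covariate on one part of the response distribution and leave the rest unspecified. Often the first question about such an effect is whether it has the same direction everywhere, that is, whether the conditional $\tau$-quantile curve $q$ is monotone.

Birke, Neumeyer and Volgushev (2016) test this hypothesis in the location-scale model $Y=q(X)+s(X)\varepsilon$, with $\varepsilon$ independent of $X$. They form residuals from an estimate of the increasing rearrangement $q^\uparrow$ and look for dependence between these residuals and the covariate. Their test has the correct asymptotic level at smooth curves with $\inf q'>0$, and it is consistent against fixed alternatives. Since the method rests on independence, two questions arise. What can be detected without that assumption, and how much does the assumption contribute?

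We answer the first question and give lower bounds for the gain in the second. Departures from monotonicity are measured by
$$
\Delta(q)=\sup_{t\in[0,1]}\int_0^t(q-q^\uparrow)(x)\,dx\qquad\text{or}\qquad d_p(q)=\|q-q^\uparrow\|_p,\quad 1\le p<\infty .
$$
For uniform design and constant scale, $\Delta$ is proportional to the linearization of the discrepancy estimated by the Kolmogorov–Smirnov statistic of Birke et al.

Suppose that $q$ is $\beta$-Hölder, the design density is bounded above and below, and the conditional densities are bounded below near $q$. We obtain the following separation rates.

| Distance | General errors (exact order) | Independent errors (upper bound) |
|---|---|---|
| $\Delta$, all $\beta>0$ | $(n\log^3n)^{-\beta/(2\beta+1)}$ | $n^{-2\beta/(4\beta+1)}$ |
| $d_p$, $\beta<1$ | $(n\log^3n)^{-\beta/(2\beta+1)}$ | not studied |
| $d_p$, $\beta\ge1$, $(\beta-2)(p-2)<5$ | $(n\log n)^{-\beta/(2\beta+1)}$ | $(n\log^3n)^{-\beta/(2\beta+1)}$ |

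The last column refers to the location model and to location-scale models with a Lipschitz scale and a smooth error density. The rates in the middle column are attained by a single test. Its level holds in finite samples and requires no assumption beyond i.i.d. sampling.

Other tests for monotonicity of quantile curves were given by Dümbgen (2002) for a location model, and by Lee, Song and Whang (2015) and Belloni et al. (2019), whose level guarantees are asymptotic and require smoothness. Zhao and Kaplan (2026) treat a related multiple testing problem. Dette, Kroll and Volgushev (2026) describe the irregular behaviour of rearranged estimators at flat targets.

Minimax theory has mainly concerned mean regression. Dümbgen and Spokoiny (2001) and Chetverikov (2019) consider supremum-type criteria. The closest work is that of Juditsky and Nemirovski (2002). They show that, for smooth signals in Gaussian white noise, testing monotonicity in $L_p$ is as hard as estimation up to logarithmic factors. Blanchard, Carpentier and Gutzeit (2018) give the corresponding lower bound for the orthant. Related problems with imprecise null hypotheses are studied by Kania et al. (2025).

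The quantile problem differs from these in two respects. Its null hypothesis is not convex, and a quantile can stay almost fixed while probability moves from one side of it to the other. Our lower bounds combine these two features with the moment matching of Juditsky and Nemirovski.

The upper bounds use a sign-based confidence band, as in Dümbgen and Johns (2004), and unbiased estimation of polynomials, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020). The main new tool is a two-sample rank statistic with oscillating weights. From $m$ observations it resolves quantile levels on the scale $(m\log n)^{-1/2}$ instead of $m^{-1/2}$, whatever the two distributions are. Its unbiasedness rests on the same identity as that of sample L-moments (Hosking, 1990).

Section 2 contains the assumptions and the test. The level and the separation rates are given in Section 3, independent errors are treated in Section 4, and Section 5 concludes. Proofs are in the appendices.

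## 2 The quantile model, the test and assumptions

Fix $\tau\in(0,1)$ and $\alpha\in(0,\frac12)$. Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$ on $[0,1]\times\mathbb R$ and conditional distribution function $F(\cdot|x)$. Throughout, "increasing" means nondecreasing. The null hypothesis $\mathcal P_0$ consists of all $P$ for which some increasing $g:[0,1]\to\mathbb R$ satisfies
$$
F(g(X)-|X)\le\tau\le F(g(X)|X)\quad\text{a.s.}\tag{2.1}
$$

For statements about power, fix $\beta,L>0$ and $0<c_0\le\tau(1-\tau)/4$. Let $\mathcal Q$ be the class of laws with the following properties.

**(A1)** $X$ has a density with values in $[c_0,1/c_0]$.

**(A2)** For every $x$, $q(x)$ is a $\tau$-quantile of $F(\cdot|x)$, and
$$F(y'|x)-F(y|x)\ge c_0(y'-y)\quad\text{for } q(x)-c_0\le y<y'\le q(x)+c_0 .$$

**(A3)** With $k=\lceil\beta\rceil-1$, the functions $q,\dots,q^{(k)}$ are bounded by $L$, and $|q^{(k)}(x)-q^{(k)}(x')|\le L|x-x'|^{\beta-k}$.

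Let $\mathcal A\subset\mathcal Q$, and let $d$ be $\Delta$ or $d_p$. The separation rate $\rho_n(d,\mathcal A)$ is the infimum of all $\rho$ for which some possibly randomized test has level $\alpha$ on $\mathcal A\cap\mathcal P_0$ and power at least $1-\alpha$ on $\{P\in\mathcal A:d(q)\ge\rho\}$.

We now define the test. A *cell of level $j$* is an interval $[k2^{-j},(k+1)2^{-j})\subset[0,1]$, the last one being closed. Write $F_I$ for the distribution function of $Y$ given $X\in I$, and $G^{-1}(u)=\inf\{y:G(y)\ge u\}\in[-\infty,\infty]$. Let $T_k$ be the Chebyshev polynomial of degree $k$ and put $\lambda=\log(10^4n^4/\alpha)$.

Split the sample into a first part of size $\lfloor n/2\rfloor$ and a second part. Let $n_I$ and $n_I'$ be their numbers of covariates in $I$, and let $\hat F_I$ be the empirical version of $F_I$ from the first part. The test $\varphi_n$ rejects if one of the following three steps does. Each step uses levels $j\le\log_2n$.

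**Step 1 (band).** For cells with $n_I>0$ put $\hat\sigma_I=(\lambda/n_I)^{1/2}$, $\underline Q_I=\hat F_I^{-1}(\tau-\hat\sigma_I)$ and $\overline Q_I=\hat F_I^{-1}(\tau+\hat\sigma_I)$. Define the increasing functions
$$
\underline g(x)=\sup\{\underline Q_I:\sup I\le x\},\qquad \overline g(x)=\inf\{\overline Q_I:\inf I\ge x\}.
$$
Reject if $\underline g(x)>\overline g(x)$ for some $x$.

**Step 2 (signs at the edges of the band).** For an observation in the cell $I$ let
$$
Z^+=\mathbf 1\{Y\le\overline g(\sup I)\}-\tau,\qquad Z^-=\tau-\mathbf 1\{Y<\underline g(\inf I)\}.
$$
Fix one of the two signs and a level $j$ with $2^{j/2}\ge28/\alpha$. Keep a cell $I$ of that level if $n_I\wedge n_I'\ge\lambda$ and the first-part average of $Z^\pm$ in $I$ has modulus at most $\hat\sigma_I$. Put
$$
R_I(z)=T_K(1-2z/M_I)^2,\qquad K=\lfloor j/28\rfloor,\qquad M_I=2\{\lambda/(n_I\wedge n_I')\}^{1/2}.
$$
Obtain $\hat R_I^\pm$ from $R_I$ by replacing each power $z^l$ with the average of all products of $Z^\pm$ over $l$ distinct second-part observations in $I$. Reject if, for some sign and level, the sum of $\hat R_I^\pm$ over the kept cells exceeds $2^{j+1}$.

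**Step 3 (ranks in neighbouring cells).** Let $\mathcal E_j$ be the set of pairs $e=(I,J)$ of cells, each of level $j$ or $j+1$, with $\sup I\le\inf J$ and $\sup J-\inf I\le6\cdot2^{-j}$. Two pairs belong to the same *class* if they are translates by a multiple of $6\cdot2^{-j}$. There are at most 576 classes. Each has at most $2^j$ pairs, and all its cells are disjoint.

Take integers $m\le n$, $t\ge1$ and an odd $k$ with $16/k<\tau\wedge(1-\tau)$ and $2t(k-1)<m$. Let $\omega_\pm$ be the probability density on $[0,1]$ proportional to
$$
\{T_k(u-u_\pm)/(u-u_\pm)\}^{2t},\qquad u_\pm=\tau\pm8/k .
$$
These are polynomials of degree less than $m$. Hence $\omega_\pm=\sum_{l=1}^m\gamma_l^\pm f_{l:m}$ for unique weights $\gamma_l^\pm$, where $f_{l:m}$ is the density of the $l$-th of $m$ uniform order statistics.

If both cells of $e$ contain at least $m$ observations, take the first $m$ in each, order their responses, and put
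$$
S_e=\sum_{l,l'=1}^m\gamma_l^-\gamma_{l'}^+\,\mathbf 1\{Y^I_{(l)}>Y^J_{(l')}\}.
$$
Let $W=\|\gamma^-\|_1\|\gamma^+\|_1$. Reject if, for some $j,m,k,t$ and some class, the sum of the available $S_e$ exceeds $2^{j+1}3^{-t}+W(2^{j+1}\lambda)^{1/2}$.

**Remark 2.1.** The test depends only on $\tau$ and $\alpha$, and it is invariant under strictly increasing transformations of the response. Assumption (A2) allows atoms and unbounded densities, and it places no continuity condition on $x\mapsto F(\cdot|x)$. ■

## 3 Finite-sample level and exact separation rates

**Theorem 3.1.** *For every $n\ge2$ and every $P\in\mathcal P_0$, the test $\varphi_n$ rejects with probability at most $\alpha$.*

**Theorem 3.2.** *Let $d$ and $\rho_n$ be as in one of the following cases.*

*(a) $d=\Delta$ and $\beta>0$, or $d=d_p$ and $\beta<1$, with $\rho_n=(n\log^3n)^{-\beta/(2\beta+1)}$.*

*(b) $d=d_p$, $\beta\ge1$ and $(\beta-2)(p-2)<5$, with $\rho_n=(n\log n)^{-\beta/(2\beta+1)}$.*

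*(c) $d=d_p$ and $(\beta-2)(p-2)\ge5$, with $\rho_n=n^{-(2p+1)/(5p)+\epsilon}$ for a fixed $\epsilon>0$.*

*Then there is a constant $C$ such that, for all large $n$, the power of $\varphi_n$ is at least $1-\alpha$ at every $P\in\mathcal Q$ with $d(q)\ge C\rho_n$.*

Both theorems are proved in Appendix A. The next one, proved in Appendix B, shows that the rates in (a) and (b) are exact.

**Theorem 3.3.** *There is a constant $c>0$ such that the following holds for all large $n$.*

*(i) In cases (a) and (b), $\rho_n(d,\mathcal Q)\ge c\rho_n$.*

*(ii) Every test of level $\alpha$ on $\mathcal P_0$ has power less than $1-\alpha$ at some $P\in\mathcal Q$ with $d_p(q)\ge cn^{-(2p+1)/(5p)}$.*

**Remark 3.4.** Part (i) applies to tests that know $\beta$ and keep their level only on $\mathcal Q\cap\mathcal P_0$. In cases (a) and (b), therefore, neither adaptation nor validity on all of $\mathcal P_0$ affects the rate. By part (ii), the restriction $(\beta-2)(p-2)<5$ in (b) is necessary for tests that are valid on $\mathcal P_0$, and the exponent in (c) is optimal for them. ■

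**Remark 3.5.** The two logarithmic factors have different origins. Where the band is narrow, the null hypothesis reduces to one-sided inequalities for sign probabilities. A polynomial of degree $K\asymp\log n$ resolves the endpoint of an interval to relative accuracy $K^{-2}$. For $\beta\ge1$, however, the curve can rise within every cell by as much as the violation sought. The null hypothesis can then exclude a gap in the interior of the parameter range, where the accuracy is only $K^{-1}$. Step 3 handles this nonconvex case. ■

## 4 Testing for monotonicity in location and location-scale models

Fix $C_1\ge1$ and consider three subclasses of $\mathcal Q$.

- $\mathcal Q_{\rm loc}$: the error $Y-q(X)$ is independent of $X$.
- $\mathcal Q_{\rm ls}$: $Y=q(X)+s(X)\varepsilon$ with $\varepsilon$ independent of $X$. The function $s\ge1/C_1$ has Lipschitz constant $C_1$, and the error density satisfies $f_\varepsilon(z)+(1+|z|)|f_\varepsilon'(z)|\le C_1$.
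- $\mathcal Q_{\rm bd}$: the conditional laws have densities bounded by $C_1$.

The conditions on $s$ and $f_\varepsilon$ follow, for some $C_1$, from the assumptions of Birke et al. (2016).

**Theorem 4.1.** *There are constants $c,C>0$ such that the following holds for all large $n$.*

*(a) For every $\beta>0$ and $\mathcal A\in\{\mathcal Q_{\rm loc},\mathcal Q_{\rm ls},\mathcal Q_{\rm bd}\}$,*
$$\rho_n(\Delta,\mathcal A)\le Cn^{-2\beta/(4\beta+1)}.$$

*(b) If $\beta\ge1$, $(\beta-2)(p-2)<5$ and $\mathcal A\in\{\mathcal Q_{\rm loc},\mathcal Q_{\rm ls}\}$, then*
$$\rho_n(d_p,\mathcal A)\le C(n\log^3n)^{-\beta/(2\beta+1)}.$$

*(c) If $\beta\ge1$, then*
$$\rho_n(d_p,\mathcal Q_{\rm bd})\ge c\,n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}.$$

Parts (a) and (b) are proved in Appendix C, and part (c) in Appendix B.

**Remark 4.2.** The classes $\mathcal Q$ and $\mathcal Q_{\rm loc}$ differ only in the independence assumption. By Theorems 3.3 and 4.1(a), this assumption alone improves the rate in $\Delta$ by a power of $n$, for every smoothness.

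For $\Delta$, an upper bound on the conditional densities yields the same improved bound. For $d_p$ it cannot replace independence: the lower bound in (c) exceeds the upper bound in (b) by the factor $(\log n)^{(2\beta-1)/(2\beta+1)}$. ■

## 5 Conclusion

Monotonicity of a quantile curve can be tested with finite-sample validity and no model for the errors. Under (A1)–(A3), one such test attains the exact minimax rate in $\Delta$ for every smoothness, and in $d_p$ whenever $(\beta-2)(p-2)<5$. In the models of Section 4, independence of errors and covariates makes smaller departures detectable, in $\Delta$ by a power of $n$.

We have not determined the subpolynomial factor in Theorem 3.2(c), and we do not claim that the bounds of Theorem 4.1 are sharp. The constants in $\varphi_n$ were chosen for the proofs. Its power at moderate sample sizes has not been examined.

## Appendix A: Proof of the level and of the upper bounds

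Constants $c,C>0$ may change from line to line. They depend only on $\tau,\alpha,\beta,L,c_0,C_1,p$ and any fixed auxiliary exponents. Lemmas D.1–D.4 are in Appendix D.

**Proof of Theorem 3.1.** We first define three events for an arbitrary $P$.

Let $\mathcal G_1$ be the event that $\|\hat F_I-F_I\|_\infty<\hat\sigma_I$ for all cells used in Step 1. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each cell fails with probability at most $2e^{-2\lambda}$. Hence $P(\mathcal G_1^c)\le\alpha/8$.

Given the first part, the means of $Z^\pm$ in $I$ are
$$
\theta_I^+=F_I(\overline g(\sup I))-\tau,\qquad\theta_I^-=\tau-F_I(\underline g(\inf I)-).
$$
On $\mathcal G_1$, kept cells have $|\theta_I^\pm|\le M_I$. Let $\mathcal G_2$ be the event that every sum in Step 2 is within $2^j$ of the corresponding sum of $R_I(\theta_I^\pm)$. Condition on the first part and on the level-$j$ cells into which the second-part covariates fall. The summands are then independent, and by Lemma D.1 their variances are at most $2^{j/2}$. Chebyshev's inequality gives $P(\mathcal G_1\setminus\mathcal G_2)\le2\sum_j2^{-j/2}\le\alpha/4$.

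In Step 3, fix a class and condition on which observations fall into each of its cells. The $S_e$ are then independent and bounded by $W$. Writing the order statistics as $F_I^{-1}(U_{(l)})$ shows that their means are
$$
\mu_e=\iint\mathbf 1\{F_I^{-1}(u)>F_J^{-1}(v)\}\,\omega_-(u)\,\omega_+(v)\,du\,dv\ \ge0.\tag{A.1}
$$
Let $\mathcal G_3$ be the event that every sum in Step 3 is within $W(2^{j+1}\lambda)^{1/2}$ of the corresponding sum of $\mu_e$. Hoeffding's inequality gives $P(\mathcal G_3^c)\le1152\,n^4e^{-\lambda}\le\alpha/8$.

Thus $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$ has probability at least $1-\alpha/2$ for every $P$.

Now assume (2.1), so that $F_I(g(\inf I)-)\le\tau\le F_I(g(\sup I))$. On $\mathcal G_1$ this gives $\underline g\le g\le\overline g$, and Step 1 does not reject. It follows that $\theta_I^\pm\ge0$, and so $R_I(\theta_I^\pm)\le1$ for kept cells. Finally, the indicator in (A.1) vanishes for $u<\tau<v$, so $\mu_e\le2\cdot3^{-t}$ by Lemma D.2. Hence no step rejects on $\mathcal G$. □

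### Preliminaries on the alternative

From now on $P\in\mathcal Q$ and $n$ is large. Rearrangement is a contraction in $L_p$ (Lorentz, 1953), so
$$
d_p(q)\le2\|q-g\|_p\quad\text{for every increasing }g.\tag{A.2}
$$
Also $\int_0^tq^\uparrow\ge yt-\int_0^1(y-q)_+$ for every $y\in\mathbb R$, and therefore
$$
\int_0^t(q-q^\uparrow)\le\int_0^t(q-y)_++\int_t^1(y-q)_+ .\tag{A.3}
$$

Put $Q_I=F_I^{-1}(\tau)$, and $v_e=(Q_I-Q_J)_+$ for $e=(I,J)$. Since $\inf_Iq\le Q_I\le\sup_Iq$, we have $Q_I=q(x_I)$ for some $x_I$ in the closure of $I$. By (A1) and (A3), the event $|q(X)-Q_I|\le c_0/2$ has probability at least $c$ given $X\in I$. So (A2) gives, for every cell and all $y>0$,
$$
F_I(Q_I-y)\le\tau-c(y\wedge1),\qquad F_I((Q_I+y)-)\ge\tau+c(y\wedge1).\tag{A.4}
$$

We use the notation
$$
\sigma_j=\Big(\frac{2^j\log n}{n}\Big)^{1/2},\quad\delta_j(N)=\Big(\frac{2^j}{N}\Big)^{1/2},\quad r_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},
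$$
together with $N_1=n\log n$, $N_3=n\log^3n$ and $\mathcal J=\{j:n^{1/(4\beta+2)}\le2^j\le n/\log^2n\}$.

Let $\mathcal G_0$ be the event that $c_0n2^{-j}/4\le n_I\le n2^{-j}/c_0$ for all cells of level $j\le1+\max\mathcal J$. Let $\mathcal G_0'$ be the same event for $n_I'$. By Chernoff's bound, both probabilities tend to one uniformly over $\mathcal Q$.

We say that **(E)** holds if $\mathcal G_0\cap\mathcal G_1$ occurs and Step 1 does not reject. This depends only on the first part of the sample. Under (E), all cells used in Step 1 satisfy $\underline Q_I\le Q_I\le\overline Q_I$. For cells of level at most $j\le1+\max\mathcal J$, (A.4) further gives
$$
\overline Q_I-\underline Q_I\le C\sigma_j,\qquad Q_I-Q_J\le C\sigma_j\ \text{ if }\sup I\le\inf J.\tag{A.5}
$$

**Lemma A.1.** *There is a constant $C_0$ with the following property. If $q(x)-q(x+w)=v\ge C_0w^\beta$ with $w>0$, then $[x,x+w]$ contains a pair $e\in\mathcal E_j$ with $cw\le2^{-j}\le w$ and $v_e\ge cv$.*

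*Proof.* For $\beta\le1$ the hypothesis is void once $C_0>L$. For $\beta>1$, let $T$ be the Taylor polynomial of $q'$ at $x$, so that $|q'-T|\le Lw^{\beta-1}$ on $[x,x+w]$. For large $C_0$ we have $\int_x^{x+w}T\le-v/2$. Hence $M=\max_{[x,x+w]}|T|\ge v/(2w)$.

By equivalence of norms on polynomials of bounded degree, $\int T_-\ge\frac12\int|T|\ge cMw$ and $|T'|\le CM/w$. So $T\le-cM$ on an interval of length $cw$. For large $C_0$ we get $q'\le-cv/w$ there. Take the first and third of three consecutive cells in this interval, of length comparable to $w$. □

**Lemma A.2.** *Under (E), for $0\le x<x+w\le1$,*
$$
q(x)-q(x+w)\le C\big\{r_n+(\log n/(nw))^{1/2}\big\}.\tag{A.6}
$$
*If, moreover, $i$ is a level with $\sigma_i\le r_n$, then*
$$
\Delta(q)\le C(\sigma_i+2^{-i}r_n)+\max_B\int_0^{\inf B}(q-Q_B)_++\max_B\int_{\sup B}^1(Q_B-q)_+,\tag{A.7}
$$
*where $B$ ranges over the cells of level $i$.*

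*Proof.* Let $H\asymp r_n^{1/\beta}$ be dyadic, and suppose first that $w\le6H$. Then (A.6) is clear if its left side is below $C_0w^\beta$. Otherwise $\beta>1$. In that case (A.6) follows from the Lipschitz bound when $w\le n^{-1/3}$, and from Lemma A.1 and (A.5) when $w>n^{-1/3}$.

For $w>6H$, choose cells $I\subset[x+H,x+3H]$ and $J\subset[x+w-3H,x+w-H]$ of length $H$. Apply the first case to $q(x)-q(x_I)$ and $q(x_J)-q(x+w)$, and apply (A.5) to $Q_I-Q_J$.

For (A.7), let $t$ lie in the $k$-th cell $B_k$ of level $i$. Put $y^\pm=Q_{B_{k\pm2}}$, or $y^\pm=\pm\infty$ if that cell does not exist. By (A.5), the interval $[y^--C\sigma_i,y^+]$ is nonempty. By (A.6), it contains a point $y$ with $|y-q(t)|\le Cr_n$.

Use this $y$ in (A.3). By (A.6), the points within $3\cdot2^{-i}$ of $t$ contribute at most $C2^{-i}r_n$. The remaining points contribute at most $C\sigma_i$ plus the two maxima. □

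**Lemma A.3.** *Suppose that $\mathcal G\cap\mathcal G_0\cap\mathcal G_0'$ occurs and $\varphi_n$ does not reject. Put*
$$\eta_I=\max\{Q_I-\overline g(\sup I),\ \underline g(\inf I)-Q_I,\ 0\}.$$
*Then, for $j\in\mathcal J$,*
$$
2^{-j}\sum_{I\text{ of level }j}\exp\big\{c(\eta_I/\delta_j(N_3))^{1/2}\big\}\le C.\tag{A.8}
$$
*Moreover, with $N=N_1$ and for every $r\ge1$,*
$$
2^{-j}\#\{e\in\mathcal E_j:v_e>v\}\le C_r(\delta_j(N)/v)^r\qquad(v>0,\ j\in\mathcal J).\tag{A.9}
$$

*Proof.* We have $\eta_I\le2L$. If $\eta_I>0$, then (A.4) gives $\theta_I^\pm\le-c\eta_I$ for one of the two signs. For this sign the first-part average is at most $\hat\sigma_I$, by $\mathcal G_1$. It is at least $-\hat\sigma_I$, because $\overline g(\sup I)\ge\underline Q_I$ and $\underline g(\inf I)\le\overline Q_I$. So the cell is kept.

For each sign, the nonnegative numbers $R_I(\theta_I^\pm)$ have sum at most $3\cdot2^j$ over the kept cells. For $0\le z\le1$,
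$$
T_K(1+2z)\ge\tfrac12(1+2\sqrt z)^K\ge\tfrac12e^{K\sqrt z}.
$$
Since $M_I/K^2\asymp\delta_j(N_3)$, (A.8) follows.

For (A.9), take $m=\lfloor c_0n2^{-j}/8\rfloor$, so that all pairs are available. For an integer $1\le t\le\log n$, let $k$ be the largest odd integer below $c'(m\log n)^{1/2}/t$. These values are admissible in Step 3, because $m\ge c\log^2n$. By Lemma D.3, $W\le\exp(Cc'^2\log n)\le2^{j/4}$ if $c'$ is small.

If $v_e>C/k$, then by (A.4) the indicator in (A.1) equals one for $u>\tau-16/k$ and $v<\tau+16/k$. Lemma D.2 then gives $\mu_e\ge4/9$. Since Step 3 does not reject and $1/k\asymp t\delta_j(N_1)$,
$$
2^{-j}\#\{e\in\mathcal E_j:v_e>Ct\delta_j(N_1)\}\le C3^{-t}+C2^{-j/4}\lambda^{1/2}\le C_rt^{-r}.
$$
By (A.5), no $v_e$ exceeds $C\sigma_j=C\delta_j(N_1)\log n$. For $v\le C\delta_j(N_1)$ the claim is trivial. □

**Lemma A.4.** *Let $\beta\ge1$ and $N\in\{N_1,N_3\}$. Assume (E) and (A.9). If $(\beta-2)(p-2)<5$, then $d_p(q)\le CN^{-\beta/(2\beta+1)}$. Otherwise, for every $\epsilon>0$, $d_p(q)\le Cn^{-(2p+1)/(5p)+\epsilon}$.*

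*Proof.* We compare values at dyadic distances, an idea familiar from property testing (Ergün et al., 2000). Let $h=2^{-\kappa}\asymp N^{-1/(2\beta+1)}$, so that $\delta_\kappa(N)\asymp h^\beta$. Put $V=V_0+V_1$, where
$$
V_0(x)=\sup_{|x'-x|\le5h}\{q(x)-q(x')\}\operatorname{sgn}(x'-x).
$$
Here $V_1(x)$ is the sum of $v_e$ over all $j\le\kappa$ and all $e\in\mathcal E_j$ that lie within $10\cdot2^{-j}$ of $x$. We claim that
$$
q(x)-q(x')\le V(x)+V(x')\qquad(0\le x<x'<1).\tag{A.10}
$$

This is clear if $x'-x\le5h$. Otherwise let $j_0\le\kappa$ be the first level at which $\lfloor2^jx'\rfloor-\lfloor2^jx\rfloor\ge5$. At that level the difference is at most 9. Let $I_j$ and $J_j$ be the level-$j$ cells with indices $\lfloor2^jx\rfloor+2$ and $\lfloor2^jx'\rfloor-2$. The sequence
$$
I_\kappa,\dots,I_{j_0},J_{j_0},\dots,J_\kappa
$$
runs from left to right, and consecutive members form pairs counted in $V_1(x)$ or $V_1(x')$. Also $q(x)-Q_{I_\kappa}\le V_0(x)$ and $Q_{J_\kappa}-q(x')\le V_0(x')$. Telescoping proves (A.10).

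By (A.10), the increasing function $g(x')=\sup_{x\le x'}(q-V)(x)$ satisfies $|q-g|\le V$ on $[0,1)$. By (A.2) it suffices to bound $\|V\|_p$. From (A.5) and (A.9),
$$
\|V_1\|_p\le C\sum_{j\le\kappa}\Big(2^{-j}\sum_{e\in\mathcal E_j}v_e^p\Big)^{1/p}\le C\sum_{j<\min\mathcal J}\sigma_j+C\sum_{j\le\kappa}\delta_j(N)\le Ch^\beta .
$$

For $\beta=1$ we have $V_0\le5Lh$, so let $\beta>1$. Fix a small $\nu>0$. For $A$ between a large constant and $2Lh^{-\beta}$, put
$$v=Ah^\beta,\qquad w_A=hA^{-2+2\nu}.$$
We bound the measure of $\{V_0>v\}$. Call $x$ *wide* if, for some $w\in[w_A,5h]$, an interval $[z,z+w]\subset[0,1]$ at distance at most $w$ from $x$ satisfies $q(z)-q(z+w)\ge v/2$.

By Lemma A.1, a wide point is within $C2^{-j}$ of a pair $e\in\mathcal E_j$ with $v_e\ge cv$ and $cw_A\le2^{-j}\le5h$. These levels belong to $\mathcal J$ and satisfy $\delta_j(N)/v\le CA^{-\nu}$. Summing the geometric series in (A.9), the wide points have measure at most $C_rA^{-\nu r}$.

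Now let $V_0(x)>v$ with $x$ not wide. Then $q'\le-v/w_A$ at some point within $w_A$ of $x$. At least one of the intervals $[x-2w_A,x-w_A]$ and $[x+w_A,x+2w_A]$ lies in $[0,1]$. Each one that does contains a point with $q'>-v/(2w_A)$.

For $\beta\le2$ this forces $v\le Cw_A^\beta$, which is impossible for large $A$. For $\beta>2$ it forces
$$
\Lambda:=v/(6w_A^2)=h^{\beta-2}A^{5-4\nu}/6\le L .
$$
Moreover, unless $x$ is within $2w_A$ of the boundary, $q''$ takes both a value $\le-\Lambda$ and a value $\ge\Lambda$ on $[x-2w_A,x+2w_A]$.

Divide $[0,1]$ into $C\Lambda^{-1/(\beta-2)}$ pieces on which $q''$ is within $\Lambda/2$ of a polynomial of bounded degree. Counting sign changes of these polynomials shows that at most $C\Lambda^{-1/(\beta-2)}$ such intervals can be disjoint. Including the two boundary strips, the points under consideration have measure at most
$$
Cw_A\Lambda^{-1/(\beta-2)}\le CA^{-2+2\nu-(5-4\nu)/(\beta-2)}.
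$$

Take $r>p/\nu$ and sum over dyadic $A$. This gives
$$
\|V_0\|_p^p\le Ch^{p\beta}\Big(1+\sum_{A:\,\Lambda\le L}A^{\,p-2+2\nu-(5-4\nu)/(\beta-2)}\Big),
$$
where the sum is absent for $\beta\le2$. If $(\beta-2)(p-2)<5$, the exponent is negative for small $\nu$. Otherwise the largest $A$ dominates, and the bound is
$$
Ch^{p\beta+1-(\beta-2)(p-2)/5-O(\nu)}\le CN^{-(2p+1)/5+O(\nu)}.\qquad\square
$$

**Proof of Theorem 3.2.** The event $\mathcal G\cap\mathcal G_0\cap\mathcal G_0'$ has probability at least $1-\alpha$. It suffices to show that, on this event, acceptance implies $d(q)\le C\rho_n$. Cases (b) and (c) follow from Lemmas A.3 and A.4. For case (a), let $h=2^{-\kappa}\asymp N_3^{-1/(2\beta+1)}$ and $\rho=h^\beta\asymp\delta_\kappa(N_3)$.

*The distance $\Delta$.* Use (A.7) with $2^{-i}\asymp h\log^4n$. Then $\sigma_i\asymp\rho$ and $2^{-i}r_n=o(\rho)$. Fix a cell $B$ of level $i$, and let $A$ lie between a large constant and $2L/\rho$.

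On every cell of level $\kappa$, $q$ is within $L\rho$ of a polynomial of bounded degree. So the set $\{x<\inf B:q(x)>Q_B+A\rho\}$ is covered by at most $C/h$ disjoint intervals to the left of $B$ on which $q>Q_B+(A-2L)\rho$.

Choose $j$ with $2^{-j}\asymp hA^{-3/2}$. Then $j\in\mathcal J$ and $\delta_j(N_3)\asymp\rho A^{3/4}$. A level-$j$ cell $I$ inside one of the intervals has $\overline g(\sup I)\le\overline Q_B\le Q_B+C\rho$, and hence $\eta_I\ge A\rho/2$. Such cells fill each interval up to length $2\cdot2^{-j}$. By (A.8), the set has measure at most
$$
CA^{-3/2}+C\exp(-cA^{1/8}).
$$
Integrating over $A$ bounds the first maximum in (A.7) by $C\rho$. The second maximum is symmetric.

*The distance $d_p$ for $\beta<1$.* Put $g(x)=\underline g((x\vee h)\wedge(1-h))$. Applying (A.5) to the nearest level-$\kappa$ cells on either side gives $\|q-g\|_\infty\le C\sigma_\kappa\le C\rho\log^2n$. On a level-$\kappa$ cell $I$ other than the first and last,
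$$
|q-g|\le L\rho+\eta_I+w_I,\qquad w_I=\overline g(\sup I)-\underline g(\inf I).
$$

Let $B_1,\dots,B_{2^i}$ be the cells of a level with $2^i\asymp n^{1/3}$. If $I\subset B_k$ and $1<k<2^i$, then $0\le w_I\le\overline Q_{B_{k+1}}-\underline Q_{B_{k-1}}$. By (A.5) and telescoping, the average of these bounds over $k$ is at most $C(2^{-i}+\sigma_i)$. Since $\beta<1$, this is at most $\rho n^{-c}$.

By Markov's inequality, $w_I\le\rho$ outside a set of measure $Cn^{-c}$, in which we include $B_1$ and $B_{2^i}$. Use the uniform bound on this set and (A.8) on its complement. This gives $\|q-g\|_p\le C\rho$, and (A.2) completes the proof. □

## Appendix B: Proof of the lower bounds

**Proof of Theorems 3.3(i) and 4.1(c).** Let $X$ be uniform. Divide $[0,1]$ into blocks of length $h$, with local coordinate $z\in[0,1)$. Put $K=\lceil\log_2n\rceil$ and $M=(c_1K/(nh))^{1/2}$, where $c_1$ is small.

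Fix smooth functions with the following properties.

- $0\le\psi\le1$ has compact support in $(0,1)$ and equals 1 on $[0.1,0.9]$.
- $\chi_1,\chi_2\ge0$ are supported in $[0.1,0.9]$. Their sum is at most 1 and equals 1 on $[0.3,0.7]$.
- $\chi_2=1$ on $[0.4,0.45]$, and $\chi_1=1$ on $[0.55,0.6]$.
- $S(0)=0$. The derivative $S'$ has period 1, vanishes on $[0.4,0.6]$, and satisfies $S'\ge|\psi'|+|\chi_1'+\chi_2'|$.

Let $\Omega(t)=(t\vee0)\wedge1$. For $|u|\le M$ define $\Gamma_x(u)$ by one of the formulas
$$
\begin{aligned}
\text{(I)}\quad&b\{S(x/h)+u/M\}+a\chi_1(z)\{\Omega(K^2u/M)-1\},\\
\text{(II)}\quad&b\{S(x/h)+u/M\}+a\{\chi_1(z)\Omega(Ku/M)+\chi_2(z)\Omega(Ku/M+1)\}.
\end{aligned}
$$
In (I) take $a=M/K^2$ and $b=ah^2$. In (II), which is used for $\beta\ge1$, take $a=M/K$ and either $b=a$ or $b=M$. Continue $\Gamma_x$ with slope one for $|u|>M$. Its slope in $u$ then lies in $[b/M,2]$.

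Let $1/h$ be the largest integer with $a\vee b\le c_2h^\beta$, where $c_2$ is small. Then
$$
a\asymp\begin{cases}(n\log^3n)^{-\beta/(2\beta+1)}&\text{in (I)},\\(n\log n)^{-\beta/(2\beta+1)}&\text{in (II) with }b=a,\\r_n/\log n&\text{in (II) with }b=M.\end{cases}
$$

*The laws.* Give each block a parameter $\xi\in[-1,1]$ and put $u(x)=M\xi\psi(z)$. Given $X=x$, let $Y$ be

- uniform on $[-3,-2]$ with probability $\tau/2-u(x)$;
- uniform on $[2,3]$ with probability $(1-\tau)/2+u(x)$;
- equal to $\Gamma_x(U)$ with probability $1/2$, where $U$ is uniform on $[-\tau/2,(1-\tau)/2]$.

The third component lies in $(-2,2)$, and on it $F(\Gamma_x(v)|x)=\tau-u(x)+v$. Hence $q(x)=\Gamma_x(u(x))$.

The conditional density is at least $1/2$ within $c_0$ of $q(x)$. If $b=M$, it is at most 1 everywhere. Since $\psi=1$ on the supports of $\chi_1$ and $\chi_2$, on each block $q-bS(\cdot/h)$ is a linear combination of $\psi,\chi_1,\chi_2$ with coefficients bounded by $a\vee b$. Also $b/h\le c_2$. So (A3) holds for small $c_2$. All these laws belong to $\mathcal Q$, and those with $b=M$ belong to $\mathcal Q_{\rm bd}$.

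*The priors.* Take $\pi_0,\pi_1$ from Lemma D.4. Independently for each block draw $\zeta\sim\pi_i$. Put $\xi=\zeta$ in (I), and $\xi=\pm\sqrt\zeta$ with a fair random sign in (II). The two laws of $\xi$ have the same first $K$ moments.

Under $\pi_0$, the last term of (I) vanishes at $u=u(x)$, and the last term of (II) equals $0$ or $a(\chi_1+\chi_2)$. Since $a\le b$ in (II), the choice of $S$ makes $q$ increasing in both cases.

Under $\pi_1$, with probability tending to one, at least a quarter of the blocks in $[\frac12,1]$ have $\xi=0$. In (II), on each such block the value of $q$ for $z\in[0.4,0.45]$ exceeds its value for $z\in[0.55,0.6]$ by $a$. Hence $d_p(q)\ge ca$.

In (I), $q=-a+o(a)$ for $z\in[0.55,0.6]$ on these blocks, while $q=o(a)$ for $z\in[0.4,0.45]$ on all blocks. We have $\int_0^{1/2}q^\uparrow\le\int_Eq$ for every set $E$ of measure $1/2$. Form $E$ from $[0,\frac12]$ by exchanging a set of measure $c$ on which $q=o(a)$ for a subset of $[\frac12,1]$ on which $q=-a+o(a)$. This gives $d_p(q)\ge\Delta(q)\ge ca$.

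*The total variation distance.* Condition on the covariates. With probability tending to one, every block contains at most $2nh$ of them. Within a block, the likelihood ratio with respect to $\xi=0$ is
$$\prod_i(1+\xi G_i)=\sum_l\xi^le_l .$$
Under $\xi=0$ the $G_i$ are independent and centred, with $EG_i^2\le CM^2$, and $e_l$ is their $l$-th elementary symmetric polynomial. For $l>K$ and small $c_1$,
$$
Ee_l^2\le(Cc_1K)^l/l!\le4^{-l}.
$$
The terms with $l\le K$ cancel between the two mixtures. So their $L_1$ distance within a block is at most $2\sum_{l>K}2^{-l}\le2/n$. Over all blocks it is at most $2/(nh)\to0$.

The sum of the two maximal error probabilities of any test is therefore at least $1-o(1)>2\alpha$. □

**Proof of Theorem 3.3(ii).** Let $X$ be uniform, and let the errors be independent of $X$ and standard logistic, shifted to have $\tau$-quantile zero. Their density is at least $\tau(1-\tau)e^{-c_0}\ge c_0$ on $[-c_0,c_0]$.

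With $w=n^{-1/5}$, compare $q_0(x)=c(x-w)_+^2$ and $q_1(x)=c(x-w)^2$. The first law is in $\mathcal P_0$. For small $c$ the second is in $\mathcal Q$, and $d_p(q_1)\ge c'w^{2+1/p}$ by scaling.

The Kullback–Leibler divergence between logistic laws shifted by $t$ is at most $t^2/4$. So the divergence between the two samples is at most $c^2/20$. Pinsker's inequality gives the claim for small $c$. □

## Appendix C: Proofs for independent errors

We use two properties of the conditional density $f(y|x)$:
$$
f(y|x)\le C,\tag{C.1}
$$
$$
|f(y|x)-f(y|x')|\le C|x-x'|.\tag{C.2}
$$
On $\mathcal Q_{\rm ls}$, (C.1) holds, and so does (C.2) if $\beta\ge1$.

On $\mathcal Q_{\rm loc}$ we first add independent standard normal variables to the responses. By (A2), the original error $\varepsilon$ satisfies $P(\varepsilon\le-c_0)\le\tau-c_0^2$ and $P(\varepsilon\le c_0)\ge\tau+c_0^2$. So the $\tau$-quantile of the new error is bounded, and its density is bounded below near that quantile. The quantile curve is shifted by a constant, which changes neither its monotonicity nor $\Delta$ or $d_p$. The new law satisfies (A1)–(A3) with other constants, as well as (C.1) and, for $\beta\ge1$, (C.2).

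It therefore suffices to prove part (a) under (C.1), and part (b) under (C.1) and (C.2). Both tests below include Step 1. Under the null hypothesis, (E) holds with probability tending to one. Under the alternative, with probability tending to one, either Step 1 rejects or (E) holds. We may thus argue conditionally on a first part that satisfies (E).

**Proof of Theorem 4.1(a).** Let $h=2^{-\kappa}\asymp n^{-2/(4\beta+1)}$ and $\rho=h^\beta$. Let $B_k$ be the cells of a level $i$ with $\sigma_i\asymp\rho$, so that $2^{-i}\asymp n^{-1/(4\beta+1)}\log n$.

Put $y_k=\underline g(\inf B_k)$. Call $B_k$ *flat* if it is neither the first nor the last cell and $\underline g(\sup B_{k+1})-y_k\le\rho$. For a second-part observation put $Z=\mathbf 1\{Y\le y_k\}-\tau$ if $X$ lies in a flat $B_k$, and $Z=0$ otherwise.

We use a quadratic statistic of the classical type (Ingster and Suslina, 2003). Let $U$ be the average, over pairs of distinct second-part observations, of
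$$
h^{-1}ZZ'\,\mathbf 1\{X\text{ and }X'\text{ lie in the same cell of level }\kappa\}.
$$
Let $\Theta=h\sum(F_I(y_k)-\tau)^2$, summed over the level-$\kappa$ cells $I$ inside flat cells $B_k$. By (A1) and the variance formula for $U$-statistics,
$$
EU\asymp\Theta,\qquad\operatorname{Var}U\le C\{\Theta/n+1/(hn^2)\}\le C\rho^2(\Theta+\rho^2).
$$

Under the null hypothesis, on a flat cell we have $y_k\le q\le\overline Q_{B_{k+1}}\le y_k+C\rho$. So $\Theta\le C\rho^2$ by (C.1). Reject if $U>C_2\rho^2$. For suitable constants $C_2$ and $C_3$, Chebyshev's inequality bounds the conditional level by $\alpha/2$, and also the conditional acceptance probability when $\Theta>C_3\rho^2$. It remains to show that $\Theta\le C_3\rho^2$ implies $\Delta(q)\le C\rho$.

By (A.4), $h\sum(Q_I-y_k)^2\le C\rho^2$. Divide each flat $B_k$ into groups of a fixed number, at least $2\lceil\beta\rceil$, of consecutive level-$\kappa$ cells. The points $x_I$ of alternate cells are $h$-separated. Lagrange interpolation of the Taylor polynomial of $q-y_k$ at these points gives $\sup|q-y_k|\le C(\rho+\max_I|Q_I-y_k|)$ on each group. Hence
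$$
\sum_{B_k\text{ flat}}\int_{B_k}|q-y_k|\le C\rho.\tag{C.3}
$$

Consider the first integral in (A.7) for a given $B$. Cells to the left of $B$ have $y_k\le\underline g(\inf B)\le Q_B+C\rho$. By (C.3), the flat ones contribute at most $C\rho$.

Let $B_l$ be the leftmost cell on which $q$ exceeds $Q_B$ somewhere. If $B_{l+2}$ lies to the left of $B$, then (A.5) and (A.6) give $\underline g(\sup B_{l+2})\ge Q_B-Cr_n$. So $\underline g$ rises by at most $Cr_n$ between $B_{l+2}$ and $B$. In all cases, at most $Cr_n/\rho$ cells that are not flat contribute. By (A.6), each contributes at most $C2^{-i}r_n$.

Their total is at most $C2^{-i}r_n^2/\rho$. This is $o(\rho)$, because
$$
2^{-i}r_n^2/\rho^2\le Cn^{-1/\{(4\beta+1)(2\beta+1)\}}\log^2n .
$$
The second integral in (A.7) is bounded in the same way. Thus $\Delta(q)\le C\rho$. □

**Proof of Theorem 4.1(b).** For $j\in\mathcal J$ and $e=(I,J)\in\mathcal E_j$, put $y_e=\underline Q_I$. By (C.2), $F_I-F_J$ has Lipschitz constant $C2^{-j}$. Hence, by (A.5),
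$$
\big|(F_I-F_J)(y_e)-\{\tau-F_J(Q_I)\}\big|\le s_j:=C2^{-j}\sigma_j=o(\delta_j(N_3)).
$$

Match the first $m=\lfloor c_0n2^{-j}/8\rfloor$ second-part observations in $I$ with those in $J$, and form
$$
Z_l=\tfrac12\big(\mathbf 1\{Y_l^I\le y_e\}-\mathbf 1\{Y_l^J\le y_e\}+s_j\big).
$$
Pairs with too few observations are omitted; on $\mathcal G_0'$ there are none. Under the null hypothesis $Q_I\le Q_J$, so the mean $\theta_e$ of $Z_l$ is nonnegative. If $v_e>0$, then (A.4), (A.5) and (C.1) give
$$-C\sigma_j\le\theta_e\le-cv_e+s_j .$$

Keep $e$ if $|\hat F_I(y_e)-\hat F_J(y_e)|\le C_2\sigma_j$. For large $C_2$, every pair with $v_e>0$ is kept. For large $C_3$, every kept pair has $|\theta_e|\le M:=C_3\sigma_j$.

Apply the polynomial test of Step 2 to each class, with these variables and this $M$. By Lemma D.1, all sums are within $2^j$ of their conditional means, except with probability $C\sum_{j\in\mathcal J}2^{-j/2}\to0$. So the level tends to zero. On the same event, acceptance implies, as in Lemma A.3, that
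$$
2^{-j}\sum_{e\in\mathcal E_j}\exp\{c(v_e/\delta_j(N_3))^{1/2}\}\le C .
$$
This gives (A.9) with $N=N_3$, and Lemma A.4 completes the proof. □

## Appendix D: Technical results

**Lemma D.1.** *Let $Z_1,\dots,Z_m$ be i.i.d. in $[-1,1]$ with mean $\theta$. Suppose that $|\theta|\le M$ and $2K\le m(1\wedge M^2)$. Let $\hat R$ be obtained from $R(z)=T_K(1-2z/M)^2$ as in Step 2. Then $E\hat R=R(\theta)$ and $E\hat R^2\le2^{14K}$.*

*Proof.* Let $U_l$ be the average of the products of $l$ distinct variables $Z_i-\theta$. Then
$$\hat R=\sum_{l\le2K}R^{(l)}(\theta)U_l/l!,$$
since both sides are symmetric, affine in each variable, and equal on the diagonal. The $U_l$ are orthogonal, with $EU_l^2\le\binom ml^{-1}\le M^{2l}$. Parseval's identity gives $E\hat R^2\le\max_{|z-\theta|=M}|R(z)|^2$. Since $|T_K(w)|\le(2|w|+1)^K$ for complex $w$, this is at most $11^{4K}\le2^{14K}$. □

**Lemma D.2.** *The density $\omega_\pm$ has mass at most $3^{-t}$ outside $(u_\pm-8/k,\,u_\pm+8/k)$.*

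*Proof.* For odd $k$ and $|z|\le1$ we have $|T_k(z)|=|\sin(k\arcsin z)|$. So $|T_k(z)/(kz)|$ is at least $2/\pi$ for $|z|\le1/k$, and it is always at most $1/(k|z|)$. The ratio of the outer mass to the total mass is therefore at most $8(\pi/16)^{2t}\le3^{-t}$. □

**Lemma D.3.** *There are absolute constants $c,C$ such that every polynomial $\omega=\sum_{l=1}^m\gamma_lf_{l:m}$ of degree $D\le cm$ satisfies*
$$\sum_l|\gamma_l|\le\exp(CD^2/m)\,\|\omega\|_1 .$$

*Proof.* The Bernstein–Durrmeyer operator $\mathsf Bf=m^{-1}\sum_lf_{l:m}\int f_{l:m}f$ has the Legendre polynomials on $[0,1]$ as eigenfunctions (Derriennic, 1981). The eigenvalue for degree $r<m$ is
$$
\prod_{i=1}^r\frac{m-i}{m+i}=\prod_{i\ge m}\Big(1-\frac{r(r+1)}{i(i+1)}\Big).
$$
The operator $\mathsf Lf=-(u(1-u)f')'$ has the same eigenfunctions, with eigenvalues $r(r+1)$. Berens and Xu (1991) also use this relation between the two operators. On polynomials of degree at most $D$ we obtain
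$$
\mathsf B^{-1}=\prod_{i\ge m}\Big(1-\frac{\mathsf L}{i(i+1)}\Big)^{-1}.
$$

Such polynomials satisfy the Markov inequality $\|f'\|_1\le CD^2\|f\|_1$ (Hille, Szegő and Tamarkin, 1937) and the Bernstein inequality $\|u(1-u)f''\|_1\le CD^2\|f\|_1$ (Ditzian and Totik, 1987, Chapter 8). So $\mathsf L$ has $L_1$ operator norm at most $CD^2$ on this space. Expanding each factor in a Neumann series gives $\|\mathsf B^{-1}\omega\|_1\le\exp(CD^2/m)\|\omega\|_1$.

Finally, $\gamma_l=m^{-1}\int f_{l:m}\,\mathsf B^{-1}\omega$ and $\sum_lf_{l:m}=m$. Hence $\sum_l|\gamma_l|\le\|\mathsf B^{-1}\omega\|_1$. □

The last lemma is a version of a construction of Juditsky and Nemirovski (2002).

**Lemma D.4.** *For $K\ge2$ there are probability measures $\pi_0$ on $[K^{-2},1]$ and $\pi_1$ on $\{0\}\cup[K^{-2},1]$ with the same first $K$ moments and $\pi_1(\{0\})\ge1/3$.*

*Proof.* Let $z_0,\dots,z_K$ be the extremal points of $T_K$, transferred affinely to $[K^{-2},1]$. Let $\ell_i$ be the value at 0 of the $i$-th Lagrange basis polynomial. The signs of the $\ell_i$ alternate, so
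$$
\sum_i|\ell_i|=T_K\Big(\frac{K^2+1}{K^2-1}\Big)\le\frac12\Big\{\Big(\frac{K+1}{K-1}\Big)^K+1\Big\}\le5 .
$$
Since $\sum_i\ell_i=1$, we have $\sum_i(\ell_i)_+\le3$. By Lagrange's formula, the measures $\sum_i(\ell_i)_+\delta_{z_i}$ and $\delta_0+\sum_i(\ell_i)_-\delta_{z_i}$ have equal moments of orders $0,\dots,K$. Normalizing them gives $\pi_0$ and $\pi_1$. □
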